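# A Short Proof of Strong Consistency for Random-Weighting Clustering

Claude

*Autonomous unpublished manuscript*

## 1 Setup and theoretical properties

### 1.1 Probability space

Let $y_1,y_2,\dots$ be i.i.d. observations from a distribution $F_*$ on $\mathbb R^d$, with joint law $P_{F_*}^{(\infty)}$. Let $W_1,W_2,\dots$ be i.i.d. standard Exponential weights, independent of the data. A random-weighting (RW) procedure clusters the Bayesian bootstrap distribution (Rubin, 1981)

$$
F_w=\frac{\sum_{i=1}^n W_i\,\delta_{y_i}}{\sum_{i=1}^n W_i},
$$

and treats the conditional law $\Pi_n(\,\cdot\mid y)$ of the output as a posterior. Drawing fresh weights for each $n$ gives the same $\Pi_n$, so nothing is lost by using a single sequence.

The main theorem of Ng and Newton (n.d.), their Theorem 5.1, says that this posterior concentrates at the population centroids. We prove it by applying the ordinary strong law of large numbers to finitely many functions. The method is that of Wald (1949). It needs no uniform law of large numbers, no convergence theory for random measures, and no preliminary bound on the fitted centroids.

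### 1.2 Objective functions

Fix a symmetric positive-definite matrix $\Sigma_0$ and write $\|x\|^2=x'\Sigma_0^{-1}x$. Fix also a penalty $c:\{1,2,\dots\}\to[0,\infty]$, not identically infinite, with $c(k)\to\infty$ as $k\to\infty$. For a nonempty finite set $A\subset\mathbb R^d$, define

$$
l(A,y)=c(|A|)+\min_{a\in A}\|y-a\|^2,
\qquad
\mathscr L(A,F)=\int l(A,y)\,dF(y).
\tag{1.1}
$$

The three parts of Ng and Newton's theorem correspond to the following choices.

(a) **RW K-means:** $\Sigma_0=I_d$, $c(K)=0$, and $c(k)=\infty$ for $k\ne K$. To allow at most $K$ centroids, set $c(k)=0$ for all $k\le K$.

(b) **RW DP-means:** $\Sigma_0=I_d$ and $c(k)=\lambda_0k$ with $\lambda_0>0$, the penalty of Kulis and Jordan (2012).

(c) **RW SDP-means:** any fixed $\Sigma_0$, and $c(k)=\lambda_0k$ with $\lambda_0>0$.

Let $A_n$ be any measurable choice of minimizer of $\mathscr L(\cdot,F_w)$. One can be found by comparing the finitely many groupings of the data, using the weighted group means and adding spare centroids if the penalty calls for them.

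### 1.3 Strong consistency

Given a finite set $A_*$, call $A$ **$\epsilon$-close** if there is a bijection from $A$ to $A_*$ that moves each point by less than $\epsilon$. Such a set has $|A|=|A_*|$ and Hausdorff distance $\mathcal D_{\mathcal H}(A,A_*)<\epsilon$.

**Theorem 1.1 (Strong consistency for centroids).** *Suppose that $F_*$ has a finite second moment and that $\mathscr L(\cdot,F_*)$ has a unique minimizer $A_*$. Then, for every $\epsilon>0$,*

$$
\Pi_n\big(A_n\text{ is not }\epsilon\text{-close}\mid y\big)\to0
\qquad a.s.\ P_{F_*}^{(\infty)}.
$$

*In particular, in each of (a), (b) and (c), almost surely*

$$
\Pi_n\big(\mathcal D_{\mathcal H}(A_n,A_*)\ge\epsilon\mid y\big)\to0
\quad\text{and}\quad
\Pi_n\big(|A_n|=|A_*|\mid y\big)\to1 .
$$

Since norms on $\mathbb R^d$ are equivalent, the conclusion also holds with $\mathcal D_{\mathcal H}$ computed in the Euclidean norm.

Their Theorem 5.2 is the companion result for partitions. Let $\mathcal P(A)$ be the Voronoi partition of $A$ under $\|\cdot\|$, with ties broken measurably. Following Leonardi and Tamanini (2002), compare partitions $\mathcal P=\{V_j\}$ and $\mathcal P'=\{V_j'\}$ by

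$$
\mathcal D_{\mathcal L}(\mathcal P,\mathcal P')=\min_\sigma\frac12\sum_j\nu\big(V_j\,\triangle\,V'_{\sigma(j)}\big),
$$

where the shorter list is filled out with empty cells and $\sigma$ ranges over permutations.

The reference measure $\nu$ may be any finite Borel measure that vanishes on hyperplanes. Examples are Lebesgue measure on a sample space of finite volume, and $F_*$ itself when it has a density. We take $\nu$ finite because two half-spaces with non-parallel boundaries already differ by a set of infinite volume.

**Theorem 1.2 (Strong consistency for partitions).** *Under the assumptions of Theorem 1.1, for every $\epsilon>0$,*

$$
\Pi_n\big(\mathcal D_{\mathcal L}(\mathcal P(A_n),\mathcal P(A_*))\ge\epsilon\mid y\big)\to0
\qquad a.s.\ P_{F_*}^{(\infty)}.
$$

Ng and Newton's supplement leaves the wording of these two theorems to its main text. Our statements are reconstructed from its Section 4.3, where uniqueness is implicit in the definitions (4.10)–(4.12). Section 3.2 below relaxes that assumption. Their Theorem 5.3, a central limit theorem for a fixed partition, is a separate result that we do not treat.

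## 2 Proofs

Write $L_*=\mathscr L(A_*,F_*)$, which is finite by the moment assumption. We need one deterministic lemma.

### 2.1 Centroids

**Lemma 2.1 (Finitely many lower bounds).** *Under the assumptions of Theorem 1.1, for every $\epsilon>0$ there is a finite family $\mathcal G$ of $F_*$-integrable functions such that*

*(i) $\int g\,dF_*>L_*$ for every $g\in\mathcal G$;*

*(ii) if $A$ is not $\epsilon$-close, then some $g\in\mathcal G$ satisfies $l(A,y)\ge g(y)$ for all $y$.*

*Proof of Lemma 2.1.* The constant function $L_*+1$ serves for all $A$ with $c(|A|)\ge L_*+1$. Only finitely many cardinalities remain, so it suffices to treat one $k$ with $c(k)<\infty$.

Let $S=\mathbb R^d\cup\{\infty\}$ be the one-point compactification, with the convention $\|y-\infty\|=\infty$. If $k=|A_*|$, remove from $S^k$ every tuple $t$ for which some ordering $(a_1,\dots,a_k)$ of $A_*$ has $\|t_j-a_j\|<\epsilon$ for all $j$. Otherwise remove nothing. The removed set is open, so the remainder $T$ is compact. It contains every ordering of every $k$-point set that is not $\epsilon$-close.

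For $t\in T$, the finite entries of $t$ lie in some $k$-point set $A\ne A_*$. Indeed, if the entries are finite and distinct, they form such a set. If not, replace each infinite entry and each repeat of an earlier entry by a new point outside $A_*$. Uniqueness of $A_*$ then gives

$$
\int\Big[c(k)+\min_{j\le k}\|y-t_j\|^2\Big]dF_*(y)\ \ge\ \mathscr L(A,F_*)\ >\ L_* .
\tag{2.1}
$$

For $r=1,2,\dots$ and $x\in S$, define an open neighborhood $U_r(x)$ and a function $\rho_r(\cdot,x)$ by

$$
\begin{aligned}
U_r(x)&=\{z\in\mathbb R^d:\|z-x\|<1/r\}, & \rho_r(y,x)&=(\|y-x\|-1/r)_+ \quad (x\ne\infty),\\
U_r(\infty)&=\{z\in\mathbb R^d:\|z\|>r\}\cup\{\infty\}, & \rho_r(y,\infty)&=(r-\|y\|)_+ .
\end{aligned}
$$

By the triangle inequality,

$$
\|y-z\|\ge\rho_r(y,x)\qquad\text{for all }y\in\mathbb R^d,\ z\in U_r(x).
\tag{2.2}
$$

The functions

$$
g_{t,r}(y)=c(k)+\min_{j\le k}\rho_r(y,t_j)^2
$$

are nonnegative, continuous and $F_*$-integrable. As $r\to\infty$, they increase to the integrand in (2.1). By monotone convergence, each $t\in T$ therefore has an $r(t)$ with $\int g_{t,r(t)}\,dF_*>L_*$.

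Finitely many of the open boxes $U_{r(t)}(t_1)\times\dots\times U_{r(t)}(t_k)$ cover $T$. Put the corresponding functions $g_{t,r(t)}$ into $\mathcal G$. A $k$-point set $A$ that is not $\epsilon$-close has an ordering in one of these boxes, and (2.2) gives $l(A,\cdot)\ge g_{t,r(t)}$ for that box. □

*Proof of Theorem 1.1.* For any $F_*$-integrable $h$, the variables $W_ih(y_i)$ are i.i.d. and integrable, with mean $\int h\,dF_*$. The strong law gives

$$
\int h\,dF_w=\frac{n^{-1}\sum_{i=1}^nW_ih(y_i)}{n^{-1}\sum_{i=1}^nW_i}\longrightarrow\int h\,dF_*
\tag{2.3}
$$

almost surely under the joint law of data and weights. Take $\mathcal G$ from Lemma 2.1 and set

$$
\Delta_n=\min_{g\in\mathcal G}\int g\,dF_w-\mathscr L(A_*,F_w).
$$

Since $\mathcal G$ is finite, (2.3) and (i) show that $\Delta_n$ converges almost surely to a positive constant. By (ii),

$$
\mathscr L(A,F_w)\ge\mathscr L(A_*,F_w)+\Delta_n
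\qquad\text{whenever }A\text{ is not }\epsilon\text{-close}.
\tag{2.4}
$$

Thus every minimizer is $\epsilon$-close when $\Delta_n>0$, and

$$
\Pi_n(A_n\text{ is not }\epsilon\text{-close}\mid y)\le P(\Delta_n\le0\mid y).
$$

By Fubini's theorem, for almost every data sequence, the indicator of $\{\Delta_n\le0\}$ tends to zero for almost every weight sequence. The right side therefore tends to zero by bounded convergence. □

### 2.2 Partitions

*Proof of Theorem 1.2.* Let $\gamma(y)$ be the second smallest of the distances $\|y-a\|$, $a\in A_*$, minus the smallest. Set $\gamma=\infty$ if $|A_*|=1$.

If $A$ is $\eta$-close, replacing each point of $A_*$ by its partner in $A$ changes each of these distances by less than $\eta$. Hence a point $y$ with $\gamma(y)\ge2\eta$ lies in matching cells of the two partitions. Any other point lies in at most two of the symmetric differences of matching cells, so

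$$
\mathcal D_{\mathcal L}(\mathcal P(A),\mathcal P(A_*))\le\nu\{\gamma<2\eta\}.
$$

As $\eta\downarrow0$, the right side decreases to $\nu\{\gamma=0\}$. This is zero, because $\{\gamma=0\}$ lies in finitely many bisecting hyperplanes. Choose $\eta$ with $\nu\{\gamma<2\eta\}<\epsilon$, and apply Theorem 1.1 with $\eta$ in place of $\epsilon$. □

## 3 Additional details

The proofs above do not depend on this section.

### 3.1 Regularized objectives

Inequality (2.4) also applies to approximate minimizers. Suppose that $\tilde A_n$ is measurable and that

$$
\limsup_{n\to\infty}\mathscr L(\tilde A_n,F_w)\le L_*\qquad\text{almost surely}.
\tag{3.1}
$$

The right side of (2.4) has a limit greater than $L_*$, so almost surely $\tilde A_n$ is eventually $\epsilon$-close. Both theorems then hold for $\tilde A_n$, by the same use of Fubini's theorem.

For example, in (b) or (c), let $\tilde A_n$ minimize

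$$
Q_n(A)=\sum_{i=1}^nW_i\min_{a\in A}\|y_i-a\|^2+\lambda_n|A|+\xi_0\sum_{a\in A}\|a-\mu_0\|^2,
$$

where $\xi_0\ge0$ and $\mu_0$ are fixed, $\lambda_n>0$, and $\lambda_n/n\to\lambda_0$. This is the RW SDP-means objective with fixed covariance and with the prior term for the centroids retained. Put $s_n=\sum_{i\le n}W_i$ and $\theta_n=\max(1,\lambda_0s_n/\lambda_n)$. Almost surely $\theta_n\to1$, and by (2.3),

$$
\mathscr L(\tilde A_n,F_w)\le\theta_n\frac{Q_n(\tilde A_n)}{s_n}\le\theta_n\frac{Q_n(A_*)}{s_n}\longrightarrow L_* .
$$

Hence (3.1) holds.

### 3.2 Several population minimizers

If $\mathscr L(\cdot,F_*)$ has several minimizers, call $A$ $\epsilon$-close when it is $\epsilon$-close to at least one of them. The first conclusion of Theorem 1.1 remains true in (b) and (c). It remains true in (a) provided the support of $F_*$ has at least $K$ points.

To see this, remove from $S^k$ the open sets belonging to all minimizers. Only the strict inequality between the two ends of (2.1) needs checking. A tuple in $T$ with distinct finite entries is not a minimizer, and a tuple with no finite entries has infinite integral. For any other tuple, the finite entries form a set $B$ with $1\le|B|<k$.

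- In (b) and (c), the integral is at least $\mathscr L(B,F_*)+\lambda_0>L_*$.
- In (a), adding to $B$ a support point outside $B$ strictly lowers the integral. Filling out the result to $k$ points cannot raise it, and leaves a value of at least $L_*$.

The rest of the proof is unchanged, with any one minimizer serving as $A_*$.

### 3.3 Comparison with earlier proofs

Ng and Newton first establish finiteness of the population centroids. They then establish continuity of the objective in $A$, using Pollard (1981), and finally appeal to weak consistency of the Bayesian bootstrap. That last step needs a further argument, because centroids are not weakly continuous in $F$. For $K=1$ and $v\neq0$, the distributions $(1-1/m)F_*+\delta_{mv}/m$ converge weakly to $F_*$, while their centroids converge to the mean of $F_*$ plus $v$. In our proof the issue does not arise, since (2.3) applies directly to unbounded integrable functions.

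The complete proofs known to us for unweighted K-means follow two main routes.

The first is that of Pollard (1981). It confines the fitted centroids to a fixed ball by comparing $K$ clusters with $K-1$, and then proves a uniform strong law and continuity on that ball. The closest precedent for our argument is the version for two means on the line in Pollard (1984, Chapter II), which already uses finitely many lower approximations. That version still localizes a centroid first, approximates the loss to a prescribed accuracy, and uses separation of the population minimum as a further step. In Lemma 2.1, a lower bound only has to integrate to more than $L_*$. One covering therefore replaces all three steps, and (2.1) treats misplaced, merging and escaping centroids together.

The second route proves that minimizers are stable under convergence of the underlying measure. It uses Wasserstein distance, almost sure representations or $\Gamma$-convergence (Pollard, 1982; Cuesta and Matrán, 1988; Graf and Luschgy, 2000; Thorpe et al., 2015; Jaffe, 2022). To obtain Theorem 1.1 this way, one shows that $F_w$ converges as a measure, transfers that convergence to the objectives, and then makes a compactness argument for the minimizers. Our proof keeps one compactness argument and replaces the first two stages by (2.3). Several of those works cover more general spaces than $\mathbb R^d$, which we do not attempt.

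The devices used here are classical. Covering a parameter space by neighborhoods with one-sided envelopes is due to Wald (1949). Compactifying the space first appears in Kiefer and Wolfowitz (1956), and van der Vaart (1998, Section 5.2.1) gives a textbook account. Centroids at infinity are familiar in quantization theory (e.g., Sabin and Gray, 1986). The contribution of this note is to show that these devices, with the replacement argument behind (2.1), prove all three parts of the random-weighting theorem at once.

## References

Cuesta, J. A. and Matrán, C. (1988). "The strong law of large numbers for k-means and best possible nets of Banach valued random variables." *Probability Theory and Related Fields*, 78: 523–534.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730. Springer.

Jaffe, A. Q. (2022). "Asymptotic theory of geometric and adaptive k-means clustering." *arXiv: 2202.13423*.

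Kiefer, J. and Wolfowitz, J. (1956). "Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters." *The Annals of Mathematical Statistics*, 27(4): 887–906.

Kulis, B. and Jordan, M. I. (2012). "Revisiting k-means: New algorithms via Bayesian nonparametrics." *Proceedings of the 29th International Conference on Machine Learning*.

Leonardi, G. P. and Tamanini, I. (2002). "Metric spaces of partitions, and Caccioppoli partitions." *Advances in Mathematical Sciences and Applications*, 12(2): 725–753.

Ng, T. L. and Newton, M. A. (n.d.). "Supplementary Material: Random Weighting in Finite or Countable Mixture Models." Manuscript, University of Wisconsin-Madison.

Pollard, D. (1981). "Strong consistency of K-means clustering." *The Annals of Statistics*, 9(1): 135–140.

Pollard, D. (1982). "Quantization and the method of k-means." *IEEE Transactions on Information Theory*, 28(2): 199–205.

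Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer.

Rubin, D. B. (1981). "The Bayesian bootstrap." *The Annals of Statistics*, 9(1): 130–134.

Sabin, M. J. and Gray, R. M. (1986). "Global convergence and empirical consistency of the generalized Lloyd algorithm." *IEEE Transactions on Information Theory*, 32(2): 148–155.

Thorpe, M., Theil, F., Johansen, A. M., and Cade, N. (2015). "Convergence of the k-means minimization problem using Γ-convergence." *arXiv: 1501.01320*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wald, A. (1949). "Note on the consistency of the maximum likelihood estimate." *The Annals of Mathematical Statistics*, 20(4): 595–601.
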